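# The exact scaling curve of the EntiGraph model

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can teach a language model relations that a small corpus only implies. Yang et al. (2025) explain this with a random-graph model of their EntiGraph algorithm, in which each round adds the relations along a breadth-first search path. Their theorem places the accuracy between two exponential curves whose time scales differ by a factor of order $\log V$, where $V$ is the number of entities. We close this gap. We give an explicit curve that matches the accuracy up to a factor $1+o(1)$, simultaneously for all numbers of rounds. Its expected additive error is $O(V^{-1/2})$, and no deterministic curve achieves a smaller order. The curve is a mixture of exponentials whose weights come from a branching process in a varying environment. It lies strictly above the mixture proposed in the original paper. We also determine the leading term of the accuracy after $o(V^2)$ rounds for every rule of choosing among shortest paths, and show that the rule matters after $\Theta(V^2)$ rounds.

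## 1 Introduction

A small corpus states few of the relations that follow from it. EntiGraph (Yang et al., 2025) makes more of them explicit by selecting entities and generating text about how they are related. Since generation is expensive, it matters how accuracy grows with the amount of generated text.

Yang et al. study this question on a directed Erdős–Rényi graph with $V$ vertices and arc probability $p=\lambda/V$, where $\lambda>1$. Let $\mathsf{Acc}(M_t)$ be the expected fraction of ordered pairs learned after $t$ rounds, given the graph, and let $C_\lambda$ be the limiting fraction of reachable pairs. Their Theorem 1 states that, for $t\ge1$ and $\varepsilon>0$, with probability tending to one,

$$
\begin{aligned}
\mathsf{Acc}(M_t)&\ge(1-\varepsilon)\Big(p+C_\lambda\Big[1-\Big(1-\tfrac1{V(V-1)}\Big)^t\Big]\Big),\\
\mathsf{Acc}(M_t)&\le(1+\varepsilon)\Big(p+C_\lambda\Big[1-\Big(1-\tfrac{(1+\varepsilon)\log_\lambda V}{V(V-1)}\Big)^t\Big]\Big).
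\end{aligned}\tag{1}
$$

These bounds leave the scaling curve undetermined. The number of rounds needed to reach half of the plateau could have any order between $V^2/\log V$ and $V^2$.

For a finer description, Yang et al. approximate the search tree by a Poisson$(\lambda)$ Galton–Watson tree cut at a fixed depth, noting that a rigorous treatment is difficult. The actual search tree behaves differently. As undiscovered vertices run out, the mean number of children falls gradually from $\lambda$ to a value below one. A positive fraction of all vertices is found during this decline, so it affects the leading term of the accuracy.

We account for the decline exactly, and make four contributions:

- We prove an **exact asymptotic formula** for $\mathsf{Acc}(M_t)$ that holds uniformly over all $t\ge1$ (Theorem 1).
- We show that its additive error has the **optimal order** $V^{-1/2}$ (Theorem 2).
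- We describe the **shape of the curve**. With $\tau=t/(V(V-1))$, it starts as $C_\lambda\tau\log_\lambda(1/\tau)$, and the fixed-depth approximation underestimates it at every $\tau>0$ (Proposition 3).
- We show that the initial growth law holds for **every shortest-path rule**, and that this independence of the rule ends at $t\asymp V^2$ (Theorem 4).

### 1.1 Related work

**Analyses of EntiGraph.** The model, its reduction to subtree sizes, and the prediction that the curve is some mixture of exponentials are due to Yang et al. (2025). The later account in Yang (2026) also uses a branching-process approximation. We know of no earlier improvement of (1).

**Breadth-first search in random graphs.** We use the binomial exploration process of Karp (1990). The closest work on the search tree concerns its degrees. Clauset and Moore (2005) observed that the vertex processed at time $sV$ has approximately Poisson$(\lambda e^{-\lambda s})$ children, and our limiting process starts from this observation. Achlioptas et al. (2009) proved limit theorems for the degree distribution in a more general setting. We need entire subtrees, of all sizes, with sharp error bounds. Blondel et al. (2007) and Koehler and Shin (2025) study other features of shortest paths from one source, including the distribution of distances.

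**Multicast trees and fringe subtrees.** The relations learned from one entity correspond to a union of paths to random targets, known in networking as a multicast tree. Growth of order $m\log(V/m)$ for $m$ targets was found for regular trees by Phillips et al. (1999), and for shortest-path trees with exponential edge weights by Van Mieghem et al. (2001). Our mixing measure is the size distribution of a fringe subtree in the sense of Aldous (1991).

## 2 Problem setup

**Source graph.** Fix $\lambda>1$ and put $p=\lambda/V$. The matrix $M_0\in\{0,1\}^{V\times V}$ has zero diagonal and independent Bernoulli$(p)$ entries elsewhere. We view it as a directed graph with distance $d(\cdot,\cdot)$. Define

$$\varphi(s)=1-e^{-\lambda s}.$$

Let $\theta\in(0,1)$ be the positive fixed point of $\varphi$. Then $\rho=1-\theta$ is the extinction probability of a Poisson$(\lambda)$ branching process, and $C_\lambda=\theta^2$.

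**Augmentation.** Each round independently draws a uniform ordered pair $(i,y)$ of distinct vertices and runs breadth-first search from $i$ in $M_0$. If $y$ is reached, the entry $(i,j)$ is set to one for every $j\ne i$ on the search path to $y$. The matrix after $t$ rounds is $M_t$, and

$$\mathsf{Acc}(M_t)=\frac{\mathbb E[\|M_t\|_1\mid M_0]}{V(V-1)},\qquad \tau=\frac{t}{V(V-1)},$$

where $\|\cdot\|_1$ counts the ones. The search is the standard one: it uses a first-in, first-out queue and scans each row of $M_0$ from left to right. Other choices of shortest paths are treated in §3.3.

**Subtree sizes.** Let $N_{ij}$ be the number of descendants of $j$, including $j$, in the search tree rooted at $i$. For $j\neq i$, a round produces $(i,j)$ with probability $N_{ij}/(V(V-1))$. Hence

$$
\mathsf{Acc}(M_t)=\frac{\|M_0\|_1}{V(V-1)}+\frac1{V(V-1)}\sum_{i,j:\ 2\le d(i,j)<\infty}\Big[1-\Big(1-\frac{N_{ij}}{V(V-1)}\Big)^t\Big].\tag{2}
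$$

## 3 Exact analysis of EntiGraph scaling

This section states the formula and its error (§3.1), describes its shape (§3.2), and examines the choice of paths (§3.3). All proofs are in the appendices.

### 3.1 An exact formula with optimal error

Write $\varphi^r$ for the $r$-th iterate of $\varphi$, with $\varphi^0(s)=s$.

**Definition 1.** For $s\in(0,1]$, start a branching process with one individual in generation $0$. Individuals reproduce independently, and each one in generation $r$ has Poisson$\big(\varphi'(\varphi^r(s))\big)$ children. Let $N(s)$ be the total progeny, including the initial individual. Set

$$
\mu(k)=\frac1\theta\int_0^\theta\mathbb P(N(s)=k)\,ds,\qquad
F(\tau)=C_\lambda\Big(1-\sum_{k\ge1}\mu(k)e^{-k\tau}\Big).
$$

The variable $N(s)$ has finite mean (Lemma A.1), so $\mu$ is a probability measure. Thus $F$ is continuous, concave, and strictly increasing from $0$ to $C_\lambda$.

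To compute $F$, put $h(s)=h_\tau(s)=1-\mathbb Ee^{-\tau N(s)}$. Conditioning on the first generation gives

$$
h(s)=1-\exp\big(-\tau-\varphi'(s)\,h(\varphi(s))\big),\qquad F(\tau)=\theta\int_0^\theta h(s)\,ds.\tag{3}
$$

**Theorem 1.** *Fix $\lambda>1$.*

*(a) There is $C=C(\lambda)$ such that, for all sufficiently large $V$ and every $t\ge1$,*

$$\mathbb E\big|\mathsf{Acc}(M_t)-p-F(\tau)\big|\le C\sqrt{\frac{\min(\tau,1)}{V}}.$$

*(b) As $V\to\infty$,*

$$\sup_{t\ge1}\left|\frac{\mathsf{Acc}(M_t)}{p+F(\tau)}-1\right|\longrightarrow0\quad\text{in probability}.$$

Part (b) replaces both bounds in (1) by a single curve. In particular, for $a\in(0,C_\lambda)$, the first round at which the accuracy reaches $a$ is $(F^{-1}(a)+o_{\mathbb P}(1))V^2$.

The worst-case error in part (a) cannot be improved by changing the formula.

**Theorem 2.** *There is $c=c(\lambda)>0$ such that, for all sufficiently large $V$ and all deterministic numbers $(f_t)_{t\ge1}$, which may depend on $V$ and $\lambda$,*

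$$\sup_{t\ge1}\mathbb E|\mathsf{Acc}(M_t)-f_t|\ge cV^{-1/2}.$$

**Outline of the argument.** A vertex at queue position $sV$ has about Poisson$(\varphi'(s))$ children, and they enter the queue near position $\varphi(s)V$. This suggests Definition 1.

To prove Theorem 1, we assign to position $k$ the predicted contribution $h(k/V)$. We then reveal the tree one vertex at a time, replacing each prediction by one based on the actual children, in the spirit of Lindeberg's replacement method. Equation (3) makes each replacement nearly unbiased. Its effect on the ancestors is linear, with a coefficient known before the children are revealed. The total error is therefore a martingale plus a small drift. We control the coefficients by counting long lines of descent.

### 3.2 The shape of the curve

Let $Y_\ell$ be the total size of generations $0,\dots,\ell$ of an ordinary Poisson$(\lambda)$ branching process. On the scale $t=\tau V(V-1)$, with $(1-k/(V(V-1)))^t$ replaced by its limit $e^{-k\tau}$, the approximation of Yang et al. (2025, §6.3) is $p+F^\flat(\tau)$, where

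$$F^\flat(\tau)=C_\lambda\sum_{\ell\ge0}\frac{\lambda-1}{\lambda^{\ell+1}}\,\mathbb E\big[1-e^{-\tau Y_\ell}\big].$$

**Proposition 3.** *For every $\lambda>1$:*

*(a) $F(\tau)=C_\lambda\tau\log_\lambda(1/\tau)+O(\tau)$ as $\tau\to0$.*

*(b) $\sum_{j\ge k}\mu(j)\asymp1/k$. In particular, $\mu$ has infinite mean.*

*(c) $C_\lambda-F(\tau)=C_\lambda\mu(1)e^{-\tau}+O(e^{-2\tau})$ as $\tau\to\infty$, where*

$$\mu(1)=\frac1{\lambda\theta}\int_{\lambda\rho}^{\lambda}\frac{e^{-u}}u\,du.$$

*(d) $F(\tau)>F^\flat(\tau)$ for every $0<\tau<\infty$.*

**Comparison with the earlier bounds.** At $t=\lfloor V^\beta\rfloor$ with $1<\beta<2$, the accuracy is asymptotic to $(2-\beta)C_\lambda\tau\log_\lambda V$. Apart from $\varepsilon$, the upper bound in (1) is too large by the factor $1/(2-\beta)$. The lower bound is too small by a factor of order $\log V$. At fixed $\tau>0$, the limit lies strictly between the two bounds.

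**Comparison with the earlier approximation.** Theorem 1 confirms the mixture-of-exponentials form, while part (d) shows that the proposed weights are not the limiting ones. For $\lambda=3$, the value used in the original simulation, the proposed weight of $e^{-\tau}$ is about $0.68$. The true weight is $\mu(1)\approx0.46$, in agreement with the leaf fraction of Clauset and Moore (2005).

Yang et al. also derive an initial linear phase for mixing measures of finite mean. By part (b), that hypothesis fails here, and by part (a), $F$ has infinite slope at zero.

### 3.3 Other shortest-path rules

A *rule* $\pi$ assigns to each reachable pair a probability distribution on its shortest paths. It may depend on $M_0$ arbitrarily, and paths are drawn independently in different rounds. Write $\mathsf{Acc}^\pi(M_t)$ for the resulting accuracy.

**Theorem 4.** *Fix $\lambda>1$.*

*(a) There is $C=C(\lambda)$ such that, for all sufficiently large $V$ and every $t\ge1$,*

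$$\mathbb E\sup_\pi\big|\mathsf{Acc}^\pi(M_t)-\mathsf{Acc}(M_t)\big|\le C\tau.$$

*Consequently, along every sequence $1\le t=o(V^2)$,*

$$\sup_\pi\left|\frac{\mathsf{Acc}^\pi(M_t)}{p+C_\lambda\tau\log_\lambda(1/\tau)}-1\right|\longrightarrow0\quad\text{in probability}.$$

*(b) For every fixed $\tau_0>0$ there is a rule $\pi$ such that, at $t=\lceil\tau_0V(V-1)\rceil$,*

$$\liminf_{V\to\infty}\mathbb E\,\mathsf{Acc}^\pi(M_t)>F(\tau_0).$$

Thus an exact formula at $t\asymp V^2$ must specify how ties between shortest paths are broken.

## 4 Discussion

### 4.1 Limitations

Our results concern the memorization model of Yang et al., and make no claim about trained language models. As in their theorem, $\lambda>1$ is fixed. Theorem 2 shows that the error is optimal in the worst case over $t$. We do not claim that the bound in Theorem 1(a) is optimal at each small $\tau$.

### 4.2 Future directions

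**Heterogeneous entities.** Some entities in a corpus occur far more often than others. A multitype version of (3) is a natural candidate for graphs with unequal expected degrees.

**Choosing paths.** Theorem 4(b) shows that better choices of paths can raise accuracy at a fixed budget. The best achievable curve remains to be found.

### 4.3 Conclusion

The accuracy of the EntiGraph model follows the curve $p+F(\tau)$ at all times, with an error of optimal order. The curve grows like $\tau\log(1/\tau)$ at first and approaches its plateau exponentially. The recursion (3) determines it throughout.

## A Proof of Theorem 1

Unless stated otherwise, $c,C>0$ and all implied constants depend only on $\lambda$, and $V$ is sufficiently large. All such choices can be made uniformly for $\lambda$ in a compact subset of $(1,\infty)$. We write

$$x=\min(\tau,1),\qquad m=xV.$$

Strict concavity of $\varphi$ gives $\varphi'(\theta)=\lambda\rho<1$, as well as constants $\gamma_0>1$ and $\kappa_0<1$ with

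$$
\varphi(u)\ge\gamma_0u\ \text{ on }[0,\theta/2],\qquad
|\varphi(u)-\theta|\le\kappa_0|u-\theta|\ \text{ on }[\theta/2,1].\tag{4}
$$

### A.1 The limiting branching process

**Lemma A.1.** *Uniformly for $0<s\le s'\le1$ and $\tau>0$:*

*(a) $\mathbb EN(s)\asymp1/s$, $\ \mathbb EN(s)^2\le C/s^2$, and $\mathbb P(N(s)\ge c/s)\ge c$.*

*(b) $h(s)\asymp x/(x+s)$.*

*(c) $0\le h(s)-h(s')\le Ch(s)(s'-s)/s$.*

*Proof.* (a) Put $s_r=\varphi^r(s)$. Let $Z_r$ be the size of generation $r$, with mean

$$\nu_r=\prod_{j<r}\varphi'(s_j)=(\varphi^r)'(s).$$

Let $\ell=\ell(s)$ be the first $r$ with $s_r\ge\theta/2$. By (4), $\sum_{r<\ell}s_r\le C$. Since $\varphi(u)=\lambda ue^{O(u)}$ and $\varphi'(u)=\lambda e^{-\lambda u}$, we get $s_r\asymp s\lambda^r$ and $\nu_r\asymp\lambda^r$ for $r\le\ell$. After time $\ell$ the orbit stays in $[\theta/2,1]$. Using (4) and $\varphi'(u)=\lambda\rho e^{-\lambda(u-\theta)}$, we obtain

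$$
\lambda^\ell\asymp1/s,\qquad |s_{\ell+r}-\theta|\le\kappa_0^r,\qquad \nu_{\ell+r}\asymp\lambda^\ell(\lambda\rho)^r.\tag{5}
$$

Hence $\mathbb EN(s)=\sum_r\nu_r\asymp1/s$.

The Poisson offspring law gives $\mathbb EZ_{r+1}^2=\varphi'(s_r)^2\,\mathbb EZ_r^2+\nu_{r+1}$, so

$$\mathbb EZ_r^2=\nu_r^2\sum_{j\le r}\nu_j^{-1}\le C(\nu_r^2+\nu_r).$$

By Minkowski's inequality, $\|N(s)\|_2\le C\sum_r(\nu_r+\sqrt{\nu_r})\le C/s$. The Paley–Zygmund inequality gives the last claim.

(b) By (a), $c(1-e^{-c\tau/s})\le h(s)\le\min(1,C\tau/s)$. Both sides are comparable to $x/(x+s)$.

(c) Let $h^{[n]}(s)=1-\mathbb Ee^{-\tau(Z_0+\dots+Z_n)}$ and $u_n=-(\log h^{[n]})'$, so that $u_0=0$. With $z=\varphi'(s)h^{[n]}(\varphi(s))$, we have $h^{[n+1]}(s)=1-e^{-\tau-z}$. Differentiating gives

$$u_{n+1}(s)=\frac{z}{e^{\tau+z}-1}\Big(\lambda+\varphi'(s)u_n(\varphi(s))\Big).$$

The first factor lies in $[0,1]$, and $\mathbb EN(s)=1+\varphi'(s)\mathbb EN(\varphi(s))$. By induction, $0\le u_n(s)\le\lambda\mathbb EN(s)\le C/s$. Integrating and letting $n\to\infty$ yields $(s/s')^C\le h(s')/h(s)\le1$, which implies (c). ∎

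Integrating (b) gives

$$F(\tau)\asymp x\log(e/x).\tag{6}$$

### A.2 The exploration process

Fix a root. Identify each discovered vertex with its position in the queue, the root having position $1$. The *level* of a vertex is its distance from the root.

Let $S_k$ be the number of vertices discovered after $k$ vertices have been processed, and let $\mathcal F_k$ be the history at that time. Each step reads a new row of $M_0$. Therefore $S_0=1$ and, given $\mathcal F_{k-1}$,

$$X_k:=S_k-S_{k-1}\sim\mathrm{Bin}(V-S_{k-1},p).$$

The search ends at $K=\min\{k\ge1:S_k=k\}$. For $k\le K$ we have $S_{k-1}\ge k$, and the children of $k$ occupy the positions in $(S_{k-1},S_k]$. Write $N_k$ for the subtree size of $k$.

Continue the chain after $K$ with the same transition law, using extra randomness. Then $S_k-1\sim\mathrm{Bin}(V-1,1-(1-p)^k)$, so $\mathbb ES_k=V\varphi(k/V)+O(1)$ for $k\le V$. Bernstein's inequality gives, for $1\le k\le V$ and $u\ge0$,

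$$
\mathbb P\big(|S-V\varphi(k/V)|\ge u\big)\le Ce^{-cu^2/(k+u)},\qquad S\in\{S_{k-1},S_k\}.\tag{7}
$$

Call the root *large* if $K>\theta V/2$, and let $\Lambda$ be the number of large roots. The next lemma records standard facts of the kind established by Karp (1990), in the form we need.

**Lemma A.2.** *We have*

$$\mathbb E[K;\,K\le\theta V/2]\le C,\qquad \mathbb E\big[|K-\theta V|;\,K>\theta V/2\big]\le C\sqrt V,\qquad \mathbb E|\Lambda-\theta V|\le C\sqrt V.$$

*Proof.* For $k\le\theta V/2$, (4) and (7) give $\mathbb P(K=k)\le\mathbb P(S_k=k)\le Ce^{-ck}$. This proves the first bound.

The process $(V-S_k)(1-p)^{-k}$ is a martingale with variance $O(V)$ at $k=V$. Doob's inequality therefore gives

$$\mathbb E\max_{k\le V}|S_k-V\varphi(k/V)|\le C\sqrt V.$$

For a large root, (4) and $S_K=K$ give $(1-\kappa_0)|K-\theta V|\le|S_K-V\varphi(K/V)|$. This proves the second bound.

For the third, call a root *tiny* if $K\le k_0=\lceil C_0\log V\rceil$. Take $C_0$ so large that two probabilities are at most $1/V$: that of $k_0<K\le\theta V/2$, and that of a Poisson$(\lambda)$ branching process having finite total progeny greater than $k_0$.

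The conditional law of $X_k$ is within total variation distance $Vp^2+pS_{k-1}$ of Poisson$(\lambda)$, and $\mathbb ES_{k-1}\le1+\lambda k$. Coupling the first $k_0$ steps gives

$$\mathbb P(\text{tiny})=\rho+O(k_0^2/V).$$

It remains to show that the number of tiny roots has variance $O(V)$. Let $\mathcal R_i$ be the set reachable from $i$, including $i$. The event $\{\mathcal R_i=A\}$ depends only on the rows indexed by $A$. Summing over disjoint pairs of sets gives, for $i\ne j$,

$$\mathbb P(i,j\text{ tiny},\ \mathcal R_i\cap\mathcal R_j=\varnothing)\le\mathbb P(\text{tiny})^2.$$

By symmetry and the first bound, $\mathbb P(i\text{ tiny},\,j\in\mathcal R_i)\le C/V$.

Finally, condition on $\mathcal R_i=A$, where $|A|\le k_0$ and $j\notin A$. Let $B$ be the set reachable from $j$ after deleting $A$. If $j$ is tiny and $\mathcal R_j$ meets $A$, then $|B|\le k_0$ and some arc leads from $B$ to $A$. The arcs into $A$ are independent of $B$, so this has conditional probability at most

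$$p|A|\,\mathbb E\big[|B|;\,|B|\le k_0\big]\le C|A|/V.$$

Here we applied the first bound to the graph on $V-|A|$ vertices. Averaging over $A$ gives $C/V$. Each covariance is thus at most $C/V$, as required. ∎

### A.3 Long lines of descent

Let $R_r(L)$ be the number of vertices that have a descendant exactly $r$ generations below them at a position at most $L$.

Since $\lambda\rho<1$, we can fix $\alpha\in(1-1/\lambda,\theta)$. We also fix constants $\kappa$ and $\gamma$ with

$$\kappa=\lambda(1-\alpha)<1,\qquad 1<\gamma<\varphi(\alpha)/\alpha.\tag{8}$$

**Lemma A.3.** *For $1\le L\le V$ and $r\ge0$, we have $\mathbb ER_r(L)\le CLe^{-cr}$.*

*Proof.* Consider a line of descent $j_0<j_1<\dots<j_r\le L$, and put $u=\lfloor r/2\rfloor$. We count the possible $j_0$ in two cases.

*Case $j_u>\alpha V$.* This requires $L>\alpha V$. For $k>\alpha V$, on $\{k\le K\}$,

$$\mathbb E[X_k\mid\mathcal F_{k-1}]\le p(V-k)\le\kappa.$$

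Whether $k$ is an $n$-th generation descendant of a given position $j$ is determined by $\mathcal F_{k-1}$. By induction on $n$, a position $j>\alpha V$ has at most $\kappa^n$ such descendants in expectation. Since $j_u$ determines $j_0$, this case contributes at most $V\kappa^{r-u}\le(L/\alpha)\kappa^{r/2}$ in expectation.

*Case $j_u\le\alpha V$.* Let $J$ be the largest $j\le\alpha V$ with $S_{j-1}<\gamma j$. It exists because $S_0=1$. By concavity, (7) and (8), we have $\mathbb P(J\ge n)\le Ce^{-cn}$.

For $J\le n<u$ we have $J<j_n\le\alpha V$, and so $j_{n+1}>S_{j_n-1}\ge\gamma j_n$. Hence $j_0\le L\gamma^{-(u-J)_+}$. The expected contribution is at most

$$L\big(\gamma^{-u/2}+\mathbb P(J>u/2)\big)\le CLe^{-cr}.\qquad∎$$

### A.4 The replacement argument

**Lemma A.4.** *For every $\tau>0$,*

$$\mathbb E\Big|\sum_{k\le K}\big(1-e^{-\tau N_k}-h(k/V)\big)\Big|\le C\sqrt m.$$

*Proof.* Write $h_k=h(k/V)$ and $b_k=m/(m+k)$. By Lemma A.1, $h_k$ is nonincreasing and $h_k\asymp b_k$.

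**Step 1: Telescoping.** For $0\le k\le K$, define $y_j^{(k)}=h_j$ for $k<j\le V$. For $j=k,k-1,\dots,1$, define

$$1-y_j^{(k)}=e^{-\tau}\prod_{S_{j-1}<l\le S_j}\big(1-y_l^{(k)}\big).$$

Then $y_j^{(0)}=h_j$, and $y_j^{(K)}=1-e^{-\tau N_j}$ for $j\le K$. Put $\xi_k=y_k^{(k)}-h_k$.

Passing from $k-1$ to $k$ changes only the values at $k$ and its ancestors. Let $a$ be the $r$-th ancestor of $k$, with $a=k$ for $r=0$. Unrolling the recursion writes $1-y_a^{(k-1)}$ as a power of $e^{-\tau}$ times the product of $1-h_j$ over those $j\in[k,S_{k-1}]$ that lie in the subtree of $a$. Step $k$ replaces the factor $1-h_k$ by $1-y_k^{(k)}$.

Let $w_{k,r}$ be the product of all the other factors. Then $y_a^{(k)}-y_a^{(k-1)}=w_{k,r}\xi_k$. Moreover, $w_{k,r}$ is $\mathcal F_{k-1}$-measurable, and

$$
0\le w_{k,r}\le\prod_{\substack{k<j\le S_{k-1}\\ j\text{ in the subtree of }a}}(1-h_j).\tag{9}
$$

Set $w_{k,r}=0$ if $k>K$ or the ancestor does not exist, and set $\xi_k=0$ for $k>K$. The variable $A_k=\sum_{r\ge0}w_{k,r}$ is $\mathcal F_{k-1}$-measurable, and

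$$\sum_{k\le K}\big(1-e^{-\tau N_k}-h_k\big)=\sum_{k=1}^VA_k\xi_k.\tag{10}$$

**Step 2: One replacement.** We claim that

$$
\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\le Cb_k^2,\qquad
\big\|\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big\|_2\le Cb_k/\sqrt k.\tag{11}
$$

Work on $\{k\le K\}\in\mathcal F_{k-1}$. The children of $k$ have positions greater than $k$, and $1-e^{-\tau}\le h_k$. Hence $0\le y_k^{(k)}\le(1+X_k)h_k$, which gives the first bound.

For the second, put $\sigma=\varphi(k/V)$ and $\Delta=|S_{k-1}-V\sigma|$. Since $\sigma\asymp k/V$, Lemma A.1(b,c) shows that each child $l$ satisfies

$$|h_l-h(\sigma)|\le Cb_k(\Delta+X_k)/k.$$

Consequently,

$$
\begin{aligned}
\mathbb E\Big[\prod_{S_{k-1}<l\le S_k}(1-h_l)\,\Big|\,\mathcal F_{k-1}\Big]
&=\mathbb E\big[(1-h(\sigma))^{X_k}\mid\mathcal F_{k-1}\big]+O\Big(\frac{b_k(1+\Delta)}k\Big)\\
&=(1-ph(\sigma))^{V-S_{k-1}}+O\Big(\frac{b_k(1+\Delta)}k\Big)\\
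&=e^{-\varphi'(k/V)h(\sigma)}+O\Big(\frac{b_k(1+\Delta)}k\Big).
\end{aligned}
$$

The last line uses $p(V-V\sigma)=\varphi'(k/V)$, $h(\sigma)\le Cb_k$ and $k\le V$. By (3), $e^{-\tau}$ times the main term equals $1-h_k$. Since $\|\Delta\|_2\le C\sqrt k$ by (7), the second bound follows.

**Step 3: The coefficients.** We claim that, for $1\le L\le V$,

$$\sum_{k\le L}\mathbb EA_k^2\le CLb_L^{-1/2}.\tag{12}$$

Fix $r$ and a vertex $a$. List its $r$-th generation descendants at positions at most $L$ as $k_1<\dots<k_n$. They lie on one level, so all are discovered before any is processed. By (9), $w_{k_i,r}\le(1-h_L)^{n-i}$, and these weights sum to at most $1/h_L$. Summing over $a$ gives

$$\sum_{k\le L}w_{k,r}\le\min\big(L,\,R_r(L)/h_L\big)\le\sqrt{LR_r(L)/h_L}.$$

By Lemma A.3 and Jensen's inequality, the expectation is at most $CLb_L^{-1/2}e^{-cr}$. Because all weights lie in $[0,1]$, we have $A_k^2\le\sum_r(2r+1)w_{k,r}$. Summing over $r$ proves (12).

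**Step 4: Summation.** Split (10) into a martingale and a drift. Group the indices $k\le V$ into blocks $(L/2,L]$ with $L=1,2,4,\dots$. The right side of (12) increases with $L$, so it also bounds the last, possibly incomplete, block.

By orthogonality of martingale differences, (11) and (12),

$$
\mathbb E\Big(\sum_kA_k\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big)\Big)^2
\le C\sum_kb_k^2\,\mathbb EA_k^2\le C\sum_LLb_L^{3/2}\le Cm.
$$

By Cauchy–Schwarz, first for each $k$ and then within each block,

$$
\mathbb E\Big|\sum_kA_k\,\mathbb E[\xi_k\mid\mathcal F_{k-1}]\Big|
\le C\sum_k\frac{b_k\|A_k\|_2}{\sqrt k}\le C\sum_L\sqrt L\,b_L^{3/4}\le C\sqrt m.
$$

In both displays, the last step sums geometric series using $b_L\le\min(1,m/L)$, and is valid for every $m>0$. ∎

### A.5 Completing the proof

*Proof of Theorem 1(a).* Put

$$I=\int_0^\theta h(s)\,ds,\qquad H_i=\sum_{j:\ 2\le d(i,j)<\infty}\big(1-e^{-\tau N_{ij}}\big).$$

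We first show that

$$\mathbb E\big|H_i-VI\,\mathbf 1\{i\text{ large}\}\big|\le C\sqrt m.\tag{13}$$

Given Lemma A.4, four errors remain.

1. The sum $H_i$ omits the root and its children. Their expected contribution is at most $\min(1,\tau V)\,\mathbb ES_1\le C\sqrt m$.
2. If the root is not large, then $\sum_{k\le K}h_k\le CK\min(1,m)$. By Lemma A.2, this contributes at most $C\sqrt m$ in expectation.
3. If the root is large, replacing $K$ by $\lfloor\theta V\rfloor$ changes $\sum_{k\le K}h_k$ by at most $Cx(|K-\theta V|+1)$. By Lemma A.2, this contributes at most $Cx\sqrt V\le C\sqrt m$.
4. Since $h$ is nonincreasing,
$$\Big|\sum_{k\le\theta V}h_k-VI\Big|\le V\int_0^{1/V}h(s)\,ds\le Cm\log(1+1/m)\le C\sqrt m.$$

This proves (13). Now sum over the roots. Using $F(\tau)=\theta I$, the bound $I\le C\sqrt x$ from (6), and Lemma A.2, we get

$$
\mathbb E\Big|V^{-2}\sum_iH_i-F(\tau)\Big|\le\frac{C\sqrt m}V+I\,\mathbb E|\Lambda/V-\theta|\le C\sqrt{x/V}.\tag{14}
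$$

Each probability $q=N_{ij}/(V(V-1))$ in (2) is at most $1/V$. From $e^{-q/(1-q)}\le1-q\le e^{-q}$ and concavity,

$$1-e^{-tq}\le1-(1-q)^t\le\tfrac V{V-1}\big(1-e^{-tq}\big).\tag{15}$$

Thus the second term of (2) equals $(1+O(1/V))V^{-2}\sum_iH_i$. By (6) and (14), the factor $1+O(1/V)$ costs $O(\sqrt x/V)$ in expectation.

The first term of (2) has mean $p$ and standard deviation $O(V^{-3/2})$. This is $O(\sqrt{x/V})$, because $t\ge1$ implies $x\ge V^{-2}$. ∎

*Proof of Theorem 1(b).* Put $f(t)=p+F(\tau)$. Both $f(t)$ and $\mathsf{Acc}(M_t)$ are nondecreasing in $t$, and part (a) extends to their limits at $t=\infty$. By part (a) and (6),

$$\mathbb E\Big|\frac{\mathsf{Acc}(M_t)}{f(t)}-1\Big|\le\frac{C\sqrt m}{1+m\log(eV/m)}.\tag{16}$$

Fix $\delta\in(0,1)$. Let $n_*=O_\delta(\log V)$ be the first $n$ for which $F\big((1+\delta)^n/(V(V-1))\big)\ge C_\lambda/(1+\delta)$. Form a grid consisting of $\infty$ and the floors and ceilings of $(1+\delta)^n$ for $0\le n\le n_*$.

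Concavity gives $f(t')\le(t'/t)f(t)$ for $t'\ge t\geq 1$. Hence every integer $t\ge1$ lies between grid points $t_-\le t_+$ with $f(t_+)\le(1+\delta)f(t_-)$.

We now sum (16) over the grid. For $m\le\sqrt V$, the terms are at most $C\sqrt m/(1+m\log V)$, and each dyadic range of $m$ contains $O_\delta(1)$ grid points. These terms total $O_\delta((\log V)^{-1/2})$. The remaining terms total $O_\delta(V^{-1/4}\log V)$.

By Markov's inequality, with probability tending to one the ratio is within $\delta$ of one at every grid point. By monotonicity it then lies in $[(1-\delta)/(1+\delta),\,(1+\delta)^2]$ for all $t\ge1$. Since $\delta$ is arbitrary, part (b) follows. ∎

## B Proof of Theorem 2

We use a change of measure, as in Le Cam's two-point method. Take $t=V^3$, so that $0\le C_\lambda-F(\tau)\le e^{-V}$. The variable $Q=\mathsf{Acc}(M_t)$ is a function of the graph alone.

Let $\lambda_\pm=\lambda\pm aV^{-1/2}$ and $p_\pm=\lambda_\pm/V$, and let $\mathbb P_\pm$ be the corresponding laws of the graph. The constant in Theorem 1(a) is locally uniform in $\lambda$. So there is $C_1$, independent of $a$, such that for large $V$ the events

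$$E_\pm=\{|Q-C_{\lambda_\pm}|\le C_1V^{-1/2}\}$$

satisfy $\mathbb P_\pm(E_\pm)\ge1/2$. Since $d\theta/d\lambda=\theta\rho/(1-\lambda\rho)>0$, we can fix $a$ so that $C_{\lambda_+}-C_{\lambda_-}\ge(2C_1+2)V^{-1/2}$ for large $V$.

Independence of the arcs gives

$$\mathbb E\Big[\Big(\frac{d\mathbb P_\pm}{d\mathbb P}\Big)^2\Big]=\Big(1+\frac{(p_\pm-p)^2}{p(1-p)}\Big)^{V(V-1)}\le e^{2a^2}.$$

By Cauchy–Schwarz, $\mathbb P(E_\pm)\ge e^{-2a^2}/4$. Every real number $f_t$ is at distance at least $V^{-1/2}$ from one of the two intervals that define $E_\pm$. Hence $\mathbb E|Q-f_t|\ge e^{-2a^2}V^{-1/2}/4$. ∎

## C Proof of Proposition 3

(a) Take $\tau<\theta/2$. We have $\int_0^\tau h\le\tau$. For $s\ge\tau$, Lemma A.1(a) gives $h(s)=\tau\mathbb EN(s)+O(\tau^2/s^2)$. Since $\mathbb EN(s)=\sum_r(\varphi^r)'(s)$,

$$\int_0^\theta h(s)\,ds=\tau\sum_{r\ge0}\big(\theta-\varphi^r(\tau)\big)+O(\tau).$$

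By (4) and (5), the sum equals $\theta\ell(\tau)+O(1)=\theta\log_\lambda(1/\tau)+O(1)$. Multiplying by $\theta$ proves (a).

(b) By Lemma A.1(a), $\mathbb P(N(s)\ge k)$ is at most $\min(1,C/(sk)^2)$, and is at least $c$ when $s\le c/k$. Integrating over $s\in(0,\theta)$ proves (b).

(c) The expansion is immediate from Definition 1. For $\mu(1)$, use $\mathbb P(N(s)=1)=e^{-\varphi'(s)}$ and substitute $u=\varphi'(s)$.

(d) Let $G(z)=1-e^{-\tau-\lambda z}$ on $[0,1]$. Its iterates $G^n$ are increasing and concave, and $G$ is strictly concave. Conditioning on the first generation shows that $\mathbb E[1-e^{-\tau Y_\ell}]=G^{\ell+1}(0)$.

Equation (3) reads $h(s)=G\big(e^{-\lambda s}h(\varphi(s))\big)$. By concavity,

$$G^n(h(s))\ge e^{-\lambda s}G^{n+1}\big(h(\varphi(s))\big)+(1-e^{-\lambda s})G^{n+1}(0),$$

with strict inequality for $n=0$. Put $g_n=\theta^{-1}\int_0^\theta G^n(h(s))\,ds$. We have $e^{-\lambda s}=\varphi'(s)/\lambda$, and $\varphi$ maps $[0,\theta]$ bijectively onto itself. Integrating therefore gives

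$$g_n\ge\lambda^{-1}g_{n+1}+(1-\lambda^{-1})G^{n+1}(0),$$

again strictly for $n=0$. Iterating yields $g_0>\sum_{\ell\ge0}(\lambda-1)\lambda^{-\ell-1}G^{\ell+1}(0)$. Since $F(\tau)=C_\lambda g_0$, this proves (d). ∎

## D Proof of Theorem 4

For a rule $\pi$ and $j\ne i$, let $N_{ij}^\pi$ be the sum, over targets $y$, of the probability that the chosen path from $i$ to $y$ contains $j$. Equations (2) and (15) hold with $N_{ij}^\pi$ in place of $N_{ij}$.

Fix a root $i$ and continue to label vertices by their positions in the standard search. For every rule,

$$N_{ik}^\pi\le\overline N_k:=\#\{y:\ d(i,y)=d(i,k)+d(k,y)<\infty\}.$$

Set $\overline N_k=0$ for $k>K$.

**Lemma D.1.** *For $1\le k\le V$, we have $\mathbb E\overline N_k^{\,2}\le C(V/k)^2$.*

*Proof.* Since $\overline N_k\le V$, we may assume that $k$ exceeds a large constant. We work on $\{k\le K\}$, setting the counts below to zero otherwise.

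Let $B_r$ be the number of vertices on levels up to $d(i,k)+r$. Then $B_0\ge k$ and $B_{r+1}=S_{B_r}$. By (7), the event

$$E=\{S_j\ge V\varphi(j/V)-j^{2/3}\ \text{ for all }k\le j\le V\}$$

fails with probability at most $C/k^2$. Recall $\alpha,\gamma,\kappa$ from (8). On $E$, whenever $B_r\le\alpha V$,

$$B_{r+1}/B_r\ge\max\big(\gamma,\ \lambda-\varepsilon_r\big),\qquad \varepsilon_r=\lambda^2B_r/V+B_r^{-1/3}.$$

Growth by the factor $\gamma$ shows that the sum of $\varepsilon_r$ over these $r$ is at most $C$. Since the ratio is at least one, we also have $\log(B_{r+1}/B_r)\ge\log\lambda-\varepsilon_r$. Thus $B_r\ge ck\lambda^r$ as long as $B_r\le\alpha V$. It follows that $B_T>\alpha V$ on $E$, for a deterministic integer $T\ge0$ with $\lambda^T\le CV/k$.

Let $U_r$ be the number of vertices counted by $\overline N_k$ on level $d(i,k)+r$, so $U_0=1$. Condition on the search just before that level is processed. This determines $B_r$ and the vertices counted by $U_r$. The vertices counted by $U_{r+1}$ are exactly their undiscovered out-neighbors. Conditionally,

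$$U_{r+1}\sim\mathrm{Bin}\big(V-B_r,\ 1-(1-p)^{U_r}\big).$$

Its first two conditional moments are at most $aU_r$ and $a^2U_r^2+aU_r$. Here we may always take $a=\lambda$, and we may take $a=\kappa$ when $B_r>\alpha V$. Iterating these bounds gives

$$\mathbb EU_r^2\le C\lambda^{2r},\qquad \mathbb E\big[U_{T+r}^2;\,B_T>\alpha V\big]\le C\lambda^{2T}\kappa^r.$$

Finally,

$$\overline N_k\le V\mathbf 1_{E^c}+\sum_{r<T}U_r+\sum_{r\ge T}U_r\mathbf 1\{B_T>\alpha V\}.$$

Minkowski's inequality gives $\|\overline N_k\|_2\le CV/k$. ∎

*Proof of Theorem 4(a).* We may assume $\tau\le1$, so that $m=\tau V$. For every rule and every level $l\ge1$,

$$\sum_{j:\ d(i,j)=l}N_{ij}^\pi=\#\{y:\ l\le d(i,y)<\infty\},\tag{17}$$

because a shortest path meets each level up to its endpoint exactly once.

If $m\ge1$, set aside all levels that contain a position at most $m$. They hold at most $S_{\lfloor m\rfloor}$ vertices, and $\mathbb ES_{\lfloor m\rfloor}\le Cm$. If $m<1$, set aside nothing.

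On the remaining levels, use

$$\tau N-\tfrac12\tau^2N^2\le1-\Big(1-\frac N{V(V-1)}\Big)^t\le\tau N.$$

By (17), the sum of the linear terms does not depend on the rule. By Lemma D.1, the expected largest difference between two rules in the contribution of root $i$ to the sum in (2) is at most

$$Cm+\tau^2\sum_{k>m}\mathbb E\overline N_k^{\,2}\le Cm+Cm^2\sum_{k>m}k^{-2}\le Cm.$$

Summing over roots and dividing by $V(V-1)$ proves the first claim.

Combining it with Theorem 1(a) and Proposition 3(a) gives, as $\tau\to0$,

$$\mathbb E\sup_\pi\big|\mathsf{Acc}^\pi(M_t)-p-C_\lambda\tau\log_\lambda(1/\tau)\big|\le C\big(\tau+\sqrt{\tau/V}\big).$$

By the arithmetic–geometric mean inequality, the ratio of this bound to $p+C_\lambda\tau\log_\lambda(1/\tau)$ is $O\big((\log(1/\tau))^{-1/2}\big)$. Markov's inequality gives the second claim. ∎

*Proof of Theorem 4(b).* Constants may now depend on $\tau_0$. By (15), we may replace each summand of (2) by $1-e^{-\tau_0N^\pi_{ij}}$, at a cost of $o(1)$ in accuracy. Put $g=e^{-\tau_0}-e^{-2\tau_0}$, and choose an integer $D\ge2$ with

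$$\tau_0\sum_{n\ge D}e^{-\tau_0n/2}\le g/2.$$

**The rule.** Fix a root. Call $(a,b)$ a *switch* if $a$ and $b$ lie on a common level that is at least $2$, the vertex $a$ has at least $D$ children, $b$ is a leaf of the search tree, and the graph has an arc from $b$ to the first child of $a$.

Choose a largest family of vertex-disjoint switches. For each, when the target is the first child of $a$, use the tree path to $b$ followed by that arc. This is a shortest path. Keep all other paths unchanged.

**Gain per switch.** First remove the old paths up to the vertices $a$. The count $N_j$ falls by the number of chosen vertices $a$ in the subtree of $j$, which is at most $N_j/D\le N_j/2$. Each unit removed at $j$ therefore costs at most $\tau_0e^{-\tau_0N_j/2}$. Along the path to $a$, the values $N_j$ are distinct integers greater than $D$, so the loss is at most $g/2$ per switch.

Adding the new paths raises the count at each leaf $b$ from $1$ to $2$, a gain of $g$. The net gain is at least $g/2$ per switch.

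**Number of switches.** Fix $\beta\in(\theta/2,\varphi(\theta/2))$ and cut $(\theta V/2,\beta V]$ into four equal intervals. By (7), with probability $1-o(1)$,

$$S_1<\theta V/2,\qquad S_{\lfloor\theta V/2\rfloor}>\beta V,\qquad S_{\lfloor\beta V\rfloor}\le\theta V.$$

While $S_{k-1}\le\theta V$, the conditional probabilities of $X_k=0$ and of $X_k\ge D$ are bounded below. By Azuma's inequality, with probability $1-o(1)$ each interval contains at least $n=\lfloor cV\rfloor$ indices of each kind. By Lemma A.2 and symmetry, $K>\beta V$ with probability $\theta+o(1)$.

Suppose that all these events occur. The four intervals are in the queue together at time $\lfloor\theta V/2\rfloor$, so they meet at most two levels, each at least $2$. Hence two adjacent intervals lie on one level. Choose $n$ vertices with at least $D$ children in the earlier interval, and $n$ leaves in the later one.

The first children of the former were discovered before any of the latter were processed. The entries of $M_0$ from these leaves to these children therefore do not affect the search. Given the ordered search tree, they are independent Bernoulli$(p)$ variables. The resulting bipartite graph has $n^2p(1-p)^{2n-2}\ge c'V$ isolated edges in expectation, and these give disjoint switches.

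Each root thus gains at least $c''V$ in expectation. Summing over roots and applying Theorem 1(a) completes the proof. ∎
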